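# A phase transition in Newton's method for Gaussian quadratic knapsack problems with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the continuous quadratic knapsack problem with one equality constraint and single bounds, the semismooth Newton method is known to converge without globalization. We study this method, from its standard starting point, on problems with $n$ nonnegative variables, $\lfloor\delta n\rfloor$ equality constraints, identity Hessian and independent centered Gaussian data. For each fixed $\delta$ below the feasibility threshold $1/2$, an explicit recursion decides which of two behaviors occurs with probability tending to one. Either the method finds the exact solution after $\log_{3/2}\log n+O(\log\log\log n)$ iterations, with matching upper and lower bounds, or its relative residual stays bounded away from zero for at least $c(\log n)^{1/3}$ iterations. The first case holds for $\delta\le0.42$ and the second for $0.48\le\delta<1/2$. For every $\delta<1/2$, a constant number of preliminary gradient steps yields termination in $O(\log\log n)$ iterations.

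**Keywords:** continuous quadratic knapsack, semismooth Newton, average-case complexity, state evolution, phase transition

**Mathematics Subject Classification:** 65K05, 90C20, 90C53, 60B20

## 1 Introduction

This paper concerns the continuous quadratic knapsack problem with several constraints,

$$\begin{aligned}\min_x\ &\tfrac12\,x'x-a'x\\ \text{s.t. }&Bx=r\\ &x\ge0\end{aligned}\tag{1}$$

where $a\in\mathbb R^n$, $r\in\mathbb R^m$ and $B$ is an $m\times n$ matrix. Its solution $x^*$ is the projection of $a$ onto a polyhedron in standard form.

For $m=1$, Cominetti, Mascarenhas and Silva [7] applied Newton's method to the dual of (1). They proved that no line search or bracketing is needed and that at most $n+1$ iterations are performed. In their random tests, which also had upper bounds and used a safeguard, the average number of iterations was about five for $n$ up to two million.

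Their iteration makes sense for every $m$, and it is then a primal-dual active set method [12]. Methods of this kind can cycle [3, 8], yet they often stop after a handful of iterations [13, 14]. The usual local theory does not explain this. It applies once an iterate lies in a linear piece that contains the solution, and by then only one step remains. Two questions therefore arise. How many constraints can a typical problem have before globalization matters? And how does the number of iterations grow with the dimension?

We address both questions for independent centered Gaussian data and $m=\lfloor\delta n\rfloor$. With probability tending to one, (1) is feasible if $\delta<1/2$ and infeasible if $\delta>1/2$ [17]. As in [7], the method starts from the multiplier obtained by ignoring the bounds. Theorem 5.2 shows that for each $\delta\in(0,1/2)$ one of the following holds with probability tending to one.

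- The method stops at the exact solution after $\log_{3/2}\log n+O(\log\log\log n)$ iterations. This is the case for all $\delta\le0.42$.
- The relative residual stays bounded away from zero for at least $c(\log n)^{1/3}$ iterations. This is the case for all $\delta\in[0.48,0.5)$.

So the undamped method is fast on at least 84% of the feasible range of $\delta$, but it changes behavior strictly before feasibility is lost. Between $0.42$ and $0.48$ the alternative is decided by a deterministic recursion. We do not prove that it switches at a single value of $\delta$, nor that the method runs forever in the second case.

Section 2 sets up the dual equation, the method and the random model. Section 3 treats starting points near the solution. Section 4 introduces and analyzes the recursion. Section 5 shows that the iterates follow it and proves the main theorem. Section 6 discusses earlier work.

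## 2 A dual reformulation

For $\lambda\in\mathbb R^m$ put $z(\lambda)=a+B'\lambda$ and $x(\lambda)=\max(0,z(\lambda))$. The KKT conditions of (1) reduce to

$$\varphi(\lambda):=Bx(\lambda)=r.\tag{2}$$

For $S\subseteq\{1,\dots,n\}$ let $D_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere, and write $z_S=D_Sz$. When $m=1$, away from breakpoints and flat pieces, the following method is Algorithm 1 of [7].

> **Algorithm 1 – Newton's method for several constraints**
>
> 1. If $\varphi(\lambda_k)=r$, return $x(\lambda_k)$.
> 2. Let $S_{k+1}=\{i:z_i(\lambda_k)>0\}$ and $H_{k+1}=BD_{S_{k+1}}B'$. Abort if $H_{k+1}$ is singular.
> 3. Let $\lambda_{k+1}=\lambda_k-H_{k+1}^{-1}(\varphi(\lambda_k)-r)$, increase $k$ and repeat.

With $D_k=D_{S_k}$, Step 3 says that $\lambda_k$ solves

$$BD_k(a+B'\lambda_k)=r.\tag{3}$$

The *standard start* is the solution $\lambda_0$ of (3) with $D_0=I$, and we put $H_0=BB'$.

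**The model.** Throughout, $\delta\in(0,1/2)$ and $\sigma\ge0$ are fixed, $m=\lfloor\delta n\rfloor$, and the entries of the data are independent with

$$B_{ji}\sim N(0,1/n),\qquad a_i\sim N(0,\sigma^2),\qquad r_j\sim N(0,1).\tag{4}$$

We write *whp* for "with probability tending to one as $n\to\infty$". The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\delta$ and $\sigma$. In particular, they do not depend on the iteration index.

The Euclidean product and norm are $u\cdot v$ and $|u|$. On $\mathbb R^m$ and $\mathbb R^n$ we also use $\langle u,v\rangle=u\cdot v/n$ and $\|u\|=|u|/\sqrt n$. For matrices, $\|\cdot\|$ is the operator norm. The singular values of a fixed block of $N\ge m$ columns of $B$ lie whp within $\sqrt\delta+o(1)$ of $\sqrt{N/n}$ [9]. In particular $\|B\|\le2$ whp.

## 3 Newton's method with hot starts

We first show that the region of fast convergence has a radius that does not shrink with $n$. This rests on three properties of the solution.

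**Lemma 3.1** *Whp (2) has a solution $\lambda^*$ with the following properties. Let $z^*=z(\lambda^*)$ and $S^*=\{i:z^*_i>0\}$. The matrix $H=BD_{S^*}B'$ is invertible. Let $P=B'H^{-1}B$ and $Q=P-\Delta$, where $\Delta$ is diagonal with entries $2\delta$ on $S^*$ and $2\delta/(1-2\delta)$ elsewhere. Then, for every index set $E$,*

*(a) $\|\lambda^*\|,\ \|z^*\|,\ \|P\|\le C$;*

*(b) $\|z_E^*\|\ge c\,(|E|/n)^2$;*

*(c) $\|D_EQD_E\|\le C\,(|E|/n)^{1/3}$.*

*Proof.* Fix a deterministic set $S$ with $\big||S|-n/2\big|\le n^{2/3}$. Define $\lambda$ by $BD_Sz(\lambda)=r$, and define $z,H,P,Q$ with $S$ and $\lambda$ in place of $S^*$ and $\lambda^*$. We show that (a)–(c) hold with probability $1-o(1)$, uniformly in $S$. The singular value bounds give $H\succeq cI$, and hence (a).

The law of $z_S$ is invariant under rotations of $\mathbb R^S$, and $\|z_S\|\ge\|r\|/2\ge c$. Given $r$ and the data indexed by $S$, the other entries of $z$ are independent $N(0,\sigma^2+\|\lambda\|^2)$. This variance is at least $c$, because $\|z_S\|\le2\sigma+2\|\lambda\|$. Thus each of the two parts of $z$ is, in law, a standard Gaussian vector times a scalar that is at least $c$ whp.

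Among at most $n$ independent standard Gaussians, the probability that $j$ of them have modulus at most $(j/n)^{3/2}/10$ is at most $(0.3\sqrt{j/n})^j$. The sum of these bounds over $1\le j\le n$ tends to zero. So whp, for all $j$, the $j$-th smallest $|z_i|$ is at least $c(j/n)^{3/2}$. This gives (b).

For (c), fix $y$ with $|y|=1$. Write $By=By_S+|y_{S^c}|\,g/\sqrt n$, where $g$ is standard Gaussian and independent of the columns in $S$. Then

$$y'Py=y_S'Py_S+\frac{2|y_{S^c}|}{\sqrt n}\,g'H^{-1}By_S+\frac{|y_{S^c}|^2}{n}\,g'H^{-1}g .$$

The first term has the law of $|y_S|^2\chi^2_m/(\chi^2_m+\chi^2_{|S|-m})$, and the last has the law of $|y_{S^c}|^2\chi^2_m/\chi^2_{|S|-m+1}$. The middle term is conditionally a centered Gaussian, with variance at most $C/n$ when $H\succeq cI$. Hence

$$\Pr\big(|y'Qy|>t,\ H\succeq cI\big)\le Ce^{-cnt^2}\qquad\text{for }Cn^{-1/3}\le t\le1 .$$

Take $1/4$-nets of the unit spheres of all $\mathbb R^E$ with $|E|=j$. Together they have at most $(9en/j)^j$ points. A union bound with $t=C'(j/n)^{1/3}$ and $C'$ large proves (c) for all $j$ with $t\le1$. For the other $j$, (c) follows from (a).

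Finally, changing the signs of $a_i$ and of the $i$-th column of $B$ preserves the law of the data, the vector $\lambda$ and properties (a)–(c). It changes the sign of $z_i$ only. So, given (a)–(c), the event $\{i:z_i>0\}=S$ has probability $2^{-n}$. On this event $\lambda$ solves (2) and $S$ is the support of the unique minimizer $x^*$. These events are therefore disjoint for different $S$. Summing over the $(1-o(1))2^n$ admissible sets proves the lemma. □

**Theorem 3.2** *In model (4) with $0<\delta<1/2$ there is $\varepsilon_*>0$ such that the following holds whp. From every $\lambda$ with $\|x(\lambda)-x^*\|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_*$, Algorithm 1 returns $x^*$ after at most*

$$C\log\Big(2+\frac{\log n}{\log(1/\varepsilon)}\Big)$$

*iterations.*

*Proof.* We work on the event of Lemma 3.1. Define the *error* of a set $S$ as $v=\|z_E^*\|$, where $E=S\,\triangle\,S^*$.

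We first bound the error of the initial set. Let $z=z(\lambda)$ and $E_0=\{i\in S^*:z_i\le0\}$. Then $\|z^*_{E_0}\|\le\varepsilon$, so (b) and (c) give $\|D_{E_0}PD_{E_0}\|\le2\delta+C\varepsilon^{1/6}\le1-c$. Since $z-z^*$ lies in the range of $B'$,

$$z-z^*=PD_{S^*}(z-z^*)=PD_{S^*}(x(\lambda)-x^*)+Pz_{E_0}.$$

Restricting this identity to $E_0$ gives $\|z_{E_0}\|\le C\varepsilon$, and hence $\|z-z^*\|\le C\varepsilon$. So the error of $\{i:z_i>0\}$ is at most $C\varepsilon\le\varepsilon^{1/2}$.

Now let $S$ be any set with a small error $v$, and let $z=z(\mu)$ satisfy $BD_Sz=r$. Let $J$ be diagonal with entries $1$ on $S^*$ and $-1$ elsewhere. From $BD_{S^*}(z-z^*)=BJz_E$ we get $z-z^*=PJz_E$, that is,

$$z-\Delta Jz_E=z^*+QJz_E.\tag{5}$$

The $i$-th entry on the left is $z_i$ times one of the positive numbers $1$, $1-2\delta$ and $1/(1-2\delta)$. Restricting (5) to $E$ and using (b) and (c), we obtain

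$$(1-2\delta)\|z_E\|\le v+Cv^{1/6}\|z_E\|.$$

Thus $\|z_E\|\le Cv$. If $BD_SB'\mu=0$, then $z=B'\mu$ satisfies (5) with $z^*$ replaced by $0$, and the same estimate forces $z=0$ and $\mu=0$. So the Newton step is well defined.

Let $E^+=\{i:z_i>0\}\,\triangle\,S^*$ and $v^+=\|z^*_{E^+}\|$. By (5), every $i\in E^+$ satisfies $|z_i^*|\le|(QJz_E)_i|$. This first gives $v^+\le Cv$, so that $|E\cup E^+|\le Cv^{1/2}n$ by (b). Applying (c) to $E\cup E^+$ then gives $v^+\le Cv^{7/6}\le v^{8/7}$.

By (b), a set with error below $cn^{-2}$ equals $S^*$, and the next iterate is $\lambda^*$. The bound on the number of iterations follows. □

**Corollary 3.3** *In model (4) with $0<\delta<1/2$ there is $j=j(\delta,\sigma)$ with the following property. Whp, after $j$ gradient steps $\lambda\leftarrow\lambda-(\varphi(\lambda)-r)/4$ from $\lambda=0$, Algorithm 1 returns $x^*$ in $O(\log\log n)$ iterations.*

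*Proof.* With respect to $\langle\cdot,\cdot\rangle$, the convex function $f(\lambda)=\frac12\|x(\lambda)\|^2-\langle r,\lambda\rangle$ has the $4$-Lipschitz gradient $\varphi-r$. The textbook rate of the gradient method gives $f(\lambda)-f(\lambda^*)\le2\|\lambda^*\|^2/j\le C/j$. On the other hand,

$$f(\lambda)-f(\lambda^*)=\tfrac12\|x(\lambda)\|^2+\tfrac12\|x^*\|^2-\langle x^*,z(\lambda)\rangle\ge\tfrac12\|x(\lambda)-x^*\|^2.$$

So Theorem 3.2 applies when $j$ is a large enough constant. □

## 4 A limit recursion

We now define deterministic vectors $h_0,h_1,\dots$ whose inner products will be the limits of $\sigma^2+\langle\lambda_k,\lambda_l\rangle$ under the standard start. Let $p_0=1$ and $p_k=1/2$ for $k\ge1$, and put

$$\tau_k=\big(\sigma,\ \sqrt\delta/(p_k-\delta)\big)\in\mathbb R^2.$$

With $\gamma$ a standard Gaussian vector, we require

$$h_k\cdot h_l=\tau_k\cdot\tau_l+\delta\,\mathbb E[X_kX_l]\qquad(k,l\ge0),\tag{6}$$

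where $X_0=\gamma\cdot h_0$ and $X_k=2(\gamma\cdot h_k)\mathbf 1\{\gamma\cdot h_{k-1}>0\}$ for $k\ge1$. The case $k=l$ gives

$$|h_0|^2=\frac{|\tau_0|^2}{1-\delta},\qquad|h_k|^2=\frac{|\tau_1|^2}{1-2\delta}\quad(k\ge1).\tag{7}$$

Let $s_k$ be the distance from $h_k$ to the span of its predecessors, and let $\psi_k$ be the angle between $h_k$ and $h_{k-1}$.

**Lemma 4.1** *System (6) has a solution, which is unique up to a linear isometry. Moreover,*

$$s_k^2\ge c\,s_{k-1}\,(s_{k-1}^2+\sin^2\psi_k)\qquad(k\ge1).\tag{8}$$

*Proof.* Suppose that $h_0,\dots,h_{k-1}$ are linearly independent and satisfy (6). Let $\chi=\mathbf 1\{\gamma\cdot h_{k-1}>0\}$, and define a linear map on their span by $Ah_l=2\delta\,\mathbb E[\gamma\chi X_l]$. For $v=\sum c_lh_l$ and $Z=\sum c_lX_l$, equation (6) gives $\delta\,\mathbb EZ^2\le|v|^2$. By the Cauchy–Schwarz inequality,

$$\|A\|\le\sqrt{2\delta}<1.\tag{9}$$

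For $l<k$, equation (6) reads

$$h_k\cdot(h_l-Ah_l)=\tau_k\cdot\tau_l.\tag{10}$$

By (9), this determines the projection $y=\sum c_lh_l$ of $h_k$ onto the span. With these coefficients put $\tau=\sum c_l\tau_l$, $Z=\sum c_lX_l$ and $Y=2(\gamma\cdot y)\chi$. Then

$$|y|^2=|\tau|^2+\delta\,\mathbb EZ^2=\tau_k\cdot\tau+\delta\,\mathbb E[YZ],\qquad \mathbb EY^2=2|y|^2,$$

and therefore

$$|\tau_k|^2-(1-2\delta)|y|^2=|\tau_k-\tau|^2+\delta\,\mathbb E(Y-Z)^2\ge0 .$$

So $y$ can be completed, in a new orthogonal direction, to a vector $h_k$ with the norm (7). By (6), $s_k^2=|h_k-y|^2\ge\delta\,\mathbb E(X_k-Z)^2$.

Write $h_{k-1}=\bar y+se$, where $s=s_{k-1}$, $\bar y$ lies in the span of $h_0,\dots,h_{k-2}$, and $e$ is a unit vector orthogonal to that span. Let $\xi=\gamma\cdot e$ and condition on $\gamma-\xi e$. Then $Z$ is affine in $\xi$, while

$$X_k=2(\alpha_0+\alpha_1\xi)\mathbf 1\{\xi>\theta\},\qquad \alpha_0+\alpha_1\xi=\gamma\cdot h_k,\qquad\theta=-\gamma\cdot\bar y/s .$$

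This function is not affine unless $\alpha_0=\alpha_1=0$. By compactness, for $|\theta|\le1$ its squared $L^2$ distance from the affine functions is at least $c(\alpha_0^2+\alpha_1^2)$. Hence

$$s_k^2\ge c\,\mathbb E\big[(\gamma\cdot h_k)^2\,\mathbf 1\{|\gamma\cdot\bar y|\le s\}\big].$$

If $\bar y=0$, this proves (8). Otherwise, let $\vartheta$ be the angle between $h_k$ and $\bar y$. The event above has probability at least $cs$. Splitting $h_k$ along $\bar y$ and its orthogonal complement shows that, given this event, $(\gamma\cdot h_k)^2$ has mean at least $c(s^2+\sin^2\vartheta)$. Since $\sin\psi_k\le\sin\vartheta+Cs$, we obtain (8). In particular $s_k>0$, and the induction continues. □

The recursion has an elementary form. Let $u,v$ be unit vectors at an angle $\omega\in(0,\pi)$. Let $M$ be the linear map that exchanges $u$ and $v$ and vanishes on their orthogonal complement, that is,

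$$My=\frac{(y\cdot v-\cos\omega\;y\cdot u)\,u+(y\cdot u-\cos\omega\;y\cdot v)\,v}{\sin^2\omega}.\tag{11}$$

Integration in polar coordinates gives the known identity (see [11])

$$2\pi\,\mathbb E\big[\gamma\gamma'\,\mathbf 1\{\gamma\cdot u>0,\ \gamma\cdot v>0\}\big]=(\pi-\omega)I+\sin\omega\,M.\tag{12}$$

Put $e_k=h_k/|h_k|$, $\rho_{kl}=e_k\cdot e_l$ and $\beta=\pi(1-2\delta)/(2\delta)$. Then (6) becomes

$$\rho_{k0}=\frac{\tau_0\cdot\tau_1}{|\tau_0||\tau_1|}\sqrt{\frac{1-2\delta}{1-\delta}}\qquad(k\ge1),\tag{13}$$

$$\beta(1-\rho_{kl})=\omega\rho_{kl}-\sin\omega\;e_k\cdot Me_l\qquad(k>l\ge1),\tag{14}$$

where $\omega$ and $M$ correspond to $u=e_{k-1}$ and $v=e_{l-1}$.

We call the pair $(\delta,\sigma)$ *fast* if $\inf_k\psi_k=0$, and *slow* otherwise. Let $\nu_k$ be the minimum of $1$ and the least eigenvalue of the Gram matrix of $h_0,\dots,h_{k-1}$.

**Lemma 4.2** *For every pair, $s_k$ and $\nu_k$ are at least $\exp(-C(3/2)^k)$. For a fast pair, $\psi_k\le C\exp(-c(3/2)^k)$. For a slow pair, $s_k\ge c$ and $\nu_k\ge e^{-Ck}$.*

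*Proof.* Iterating $s_k^2\ge cs_{k-1}^3$ gives the first bound on $s_k$. By (6) and (13), all the $\rho_{kl}$ are at least $\min(0,1-4\delta)>-1$. So for a slow pair $\sin\psi_k\ge c$, and (8) gives $s_k^2\ge cs_{k-1}$. This keeps $s_k$ bounded away from zero. The Gram matrix has determinant $\prod_{j<k}s_j^2$ and trace at most $Ck$, so $\nu_k\ge C^{-k}\prod_{j<k}s_j^2$. Both bounds on $\nu_k$ follow.

Next take $l=k-1\ge1$ in (14), and write $\psi=\psi_{k-1}$. Here $Me_l=e_{k-2}$, and the angle between $e_k$ and $e_{k-2}$ is at most $\psi+\psi_k$. Thus

$$\frac{2\beta}{\pi^2}\psi_k^2\le\beta(1-\cos\psi_k)\le\psi-\sin\psi+\psi\,(1-\rho_{k,k-2})\le\frac76\psi^3+\psi\,\psi_k^2 .$$

If $\psi\le\beta/48$, it follows that $\psi_k^2\le12\psi^3/\beta\le\psi^2/4$. For a fast pair this condition holds at some index, and hence at all later ones. The bound on $\psi_k$ follows. □

To locate the fast pairs we need a geometric inequality. We use that $\phi\cos\phi<0.57$ on $[0,\pi/2]$, the maximum being $0.561\ldots$

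**Lemma 4.3** *Let $u,v,\omega,M$ be as in (11), and let $x,y$ be unit vectors. If $u\cdot v$, $x\cdot u$, $x\cdot v$, $y\cdot u$ and $y\cdot v$ are all at least $L\ge0$, then*

$$\omega L-\sin\omega\;x\cdot My\le0.59\,(1-L).$$

*Proof.* Write $L=\cos\phi$ with $\omega\le\phi\le\pi/2$, and let $\alpha=\omega/2$. Choose coordinates in which $u,v=(\cos\alpha,\pm\sin\alpha,0,\dots)$. Then $x\cdot My=x_1y_1-x_2y_2$. The hypotheses give

$$x_1\cos\alpha\ge L+|x_2|\sin\alpha,\qquad|x_2|\le\sin(\phi-\alpha),$$

and likewise for $y$. Therefore

$$x\cdot My\ge\frac{(L+|x_2|\sin\alpha)(L+|y_2|\sin\alpha)}{\cos^2\alpha}-|x_2||y_2|.$$

The right side is affine in each of $|x_2|$ and $|y_2|$, and it is nondecreasing in one when the other is zero. So its minimum is attained when both are $0$ or both are $\sin(\phi-\alpha)$. The corresponding values are $L^2/\cos^2\alpha$ and $\cos(2\phi-\omega)$.

For the first value, the quantity to be bounded is

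$$\omega L-2L^2\tan\alpha\le\omega L(1-L)\le\phi\cos\phi\,(1-L)\le0.57\,(1-L).$$

For the second value, with $t=\phi-\omega$, it is $\cos\phi\,(\phi-\sin\phi)+\frac12\sin2t-t\cos\phi$. This is largest at $t=\phi/2$, where it equals

$$\tfrac12\big[\cos\phi\,(\phi-\sin\phi)+\sin\phi\,(1-L)\big].$$

On $[0,\pi/2]$ the function $0.6(1-\cos\phi)-\phi+\sin\phi$ first increases and then decreases, and it is nonnegative at both ends. Hence $\phi-\sin\phi\le0.6(1-L)$. The last display is therefore at most $\frac12(0.6\cos\phi+\sin\phi)(1-L)\le\frac12\sqrt{1.36}\,(1-L)\le0.59\,(1-L)$. □

**Theorem 4.4** *For every $\sigma\ge0$, the pair $(\delta,\sigma)$ is fast if $0<\delta\le0.42$ and slow if $0.48\le\delta<1/2$.*

*Proof.* Let $\delta\le0.42$, so that $\beta>0.598$. We first show by induction on $k$ that all $\rho_{kl}\ge0$. Suppose that $R=\min_{l<k}\rho_{kl}<0$. By (13) the minimum is attained at some $l\ge1$.

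Take $x=e_k$ and $y=e_l$, in the coordinates of the previous proof. We have $x_1\cos\alpha\ge R+|x_2|\sin\alpha$. The induction hypothesis gives $\omega\le\pi/2$, $|y_2|\tan\alpha\le y_1\le1$ and $|y_2|\le\cos\alpha$. Hence

$$x\cdot My\ge\frac R{\cos\alpha}-|x_2||y_2|\frac{\cos\omega}{\cos^2\alpha}\ge\frac{R-\cos\omega}{\cos\alpha}.$$

It follows that $\sin\omega\;x\cdot My\ge\omega(R-\cos\omega)$. Then (14) gives $\beta(1-R)\le\omega\cos\omega<0.57$, a contradiction.

Now let $L_j=\inf_{k,l\ge j}\rho_{kl}\ge0$. For $k>l\ge j+1$, Lemma 4.3 and (14) give

$$(\beta+\omega)(1-\rho_{kl})\le(0.59+\omega)(1-L_j).$$

Therefore $1-L_{j+1}\le\frac{0.59+\pi/2}{\beta+\pi/2}(1-L_j)$. So $L_j\to1$ and the pair is fast.

Let $\delta\ge0.48$, so that $\beta<0.131$ and $0<\rho_{k0}\le1/\sqrt{13}<1/3$. We show by induction on $k$ that $|\rho_{kl}|\le1/3$ for all $l<k$. Suppose that $R=\max_{l<k}|\rho_{kl}|>1/3$, so that the maximum is attained at some $l\ge1$. The induction hypothesis gives $|\cos\omega|\le1/3$, and thus $\sin\omega\ge\sqrt8/3$.

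If $l=k-1$, then $|\sin\omega\;e_k\cdot Me_l|\le R\sin\omega$. If $l<k-1$, then (11) bounds the same quantity by $2R(\frac13+\frac19)/\sin\omega\le R\sqrt8/3$, which is again at most $R\sin\omega$. By (14),

$$R\,(\beta+\omega-\sin\omega)\le\beta .$$

Since $\omega-\sin\omega\ge\arccos\frac13-\frac{\sqrt8}3>0.28$, we get $R\le0.131/0.411<1/3$, a contradiction. Hence $\psi_k\ge\arccos\frac13$ for all $k$, and the pair is slow. □

## 5 Newton's method from the standard start

A limit theorem for a fixed number of steps would not determine the iteration count. We need to follow the method for a number of steps that grows with $n$, even though consecutive iterates may become almost parallel. In the next statement, iteration (3) is continued even if a solution has been found.

**Proposition 5.1** *In model (4) with $0<\delta<1/2$ there is $c_0\in(0,1]$ with the following property. Let $K=K(n)\ge1$ satisfy*

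$$K^2\big(K+\log(1/\nu_K)\big)\le c_0\log n.\tag{15}$$

*Then whp the iterates from the standard start satisfy $H_k\succeq cI$ and*

$$\big|\sigma^2+\langle\lambda_k,\lambda_l\rangle-h_k\cdot h_l\big|\le2n^{-1/5}\qquad(0\le k,l\le K).$$

*Proof.* We first analyze an inexact version of the method, which uses $B$ only through a few matrix-vector products. In Steps 1–6 the symbols $\lambda_k,S_k,D_k,H_k$ refer to this version. Step 7 returns to the exact method.

Let $N=\lceil\log^2n\rceil$. At stage $k=0,\dots,K$, perform $N$ steps of

$$\lambda\leftarrow\lambda+\tfrac14\big(r-BD_k(a+B'\lambda)\big)$$

from $\lambda=0$. Call the result $\lambda_k$, and put $z_k=z(\lambda_k)$, $x_k=D_kz_k$ and $S_{k+1}=\{i:(z_k)_i>0\}$. Also perform $N$ steps of $\xi\leftarrow\xi-\frac14BD_kB'\xi$ from a fresh standard Gaussian vector. In both loops, evaluate the two products with $B'$ and $B$ at the last point as well. In total there are $d=2(N+1)(K+1)\le\log^3n$ pairs of products.

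*Step 1: a representation of $B$.* We use Gaussian conditioning [2, 4], in a form close to the coupling in [15]. Orthonormalize, for $\langle\cdot,\cdot\rangle$, the vectors successively multiplied by $B'$ and by $B$. This gives $u_1,\dots,u_d\in\mathbb R^m$ and $v_1,\dots,v_d\in\mathbb R^n$, with a zero vector whenever no new direction arises. Let $\mathcal U_t$ and $\mathcal V_t$ be the spans of the first $t$ of them, and put $\mathcal U=\mathcal U_d$ and $\mathcal V=\mathcal V_d$.

Obtain $g_t$ from $B'u_t$ by replacing its component in $\mathcal V_{t-1}$ with that of a fresh standard Gaussian vector. Obtain $f_t$ from $Bv_t$ by replacing its component in $\mathcal U_t$ in the same way. If $u_t$ or $v_t$ is zero, take an entirely fresh vector.

Given the products made so far, the block of $B$ between the orthogonal complements of the two current spans is still Gaussian with its original law. So each of $g_1,f_1,g_2,f_2,\dots$ is standard Gaussian and independent of the past, which includes $a$ and $r$.

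Define $Gu=\sum_tg_t\langle u_t,u\rangle$ and $Fv=\sum_sf_s\langle v_s,v\rangle$. For nonzero $u_t$ and $v_s$, the number $\langle u_t,Bv_s\rangle$ equals $\langle u_t,f_s\rangle$ if $s<t$, and $\langle g_t,v_s\rangle$ if $s\ge t$. It follows that

$$B'u_t=g_t+F'u_t-\sum_s\kappa_{st}v_s,\qquad Bv_s=f_s+G'v_s-\sum_t\kappa_{st}u_t,$$

where $\kappa_{st}=\langle v_s,g_t\rangle$ for $s<t$ and $\kappa_{st}=\langle f_s,u_t\rangle$ for $s\ge t$. Each $\kappa_{st}$ is zero or conditionally $N(0,1/n)$. Hence whp, for all unit vectors $u\in\mathcal U$ and $v\in\mathcal V$,

$$B'u\approx Gu+F'u,\quad Bv\approx Fv+G'v,\quad F'Fv\approx\delta v,\quad F'r\approx0,\quad\|r\|^2\approx\delta,\tag{16}$$

where each error has norm at most $n^{-1/4}$. The construction also gives the exact relation

$$B'u-Gu\in\mathcal V_{t-1}\qquad(u\in\mathcal U_t).\tag{17}$$

*Step 2: uniform averages.* Write $a=\sigma g_0$ with $g_0$ standard Gaussian. Let $\Gamma$ be the matrix with columns $g_0,\dots,g_d$. Its rows $\gamma_1,\dots,\gamma_n$ are independent standard Gaussian vectors in $\mathbb R^{d+1}$, and whp $|\gamma_i|\le\ell:=\log^2n$ for all $i$.

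The Vapnik–Chervonenkis inequality [10, Theorem 12.5] states the following. If a class of sets cuts at most $\mathsf s$ subsets out of any $n$ points, then the empirical and true measures differ by more than $t$ on some set of the class with probability at most $8\mathsf se^{-nt^2/32}$. For intersections of at most $K+3$ halfspaces we have $\log\mathsf s=O(dK\log n)$. So whp the two measures differ by at most $n^{-1/3}$ on all such sets.

Integrating this bound over the sets $\mathcal C\cap\{\pm\gamma\cdot b>t\}$, for $|b|=1$ and $0\le t\le\ell$, gives

$$\Big\|\frac1n\sum_{\gamma_i\in\mathcal C}\gamma_i\gamma_i'-\mathbb E\big[\gamma\gamma'\mathbf 1_{\mathcal C}(\gamma)\big]\Big\|\le n^{-1/4}\tag{18}$$

for every intersection $\mathcal C$ of at most $K+2$ halfspaces. Here and below, $\mathbb E$ acts only on an independent Gaussian vector $\gamma$.

*Step 3: the induction.* Put $\hat h_k=(\sigma,\langle u_1,\lambda_k\rangle,\dots,\langle u_d,\lambda_k\rangle)$. Since $\lambda_k\in\mathcal U$,

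$$\Gamma\hat h_k=a+G\lambda_k,\qquad\hat h_k\cdot\hat h_l=\sigma^2+\langle\lambda_k,\lambda_l\rangle .$$

With $\theta_k=\delta/(p_k-\delta)$, define $w_k$ by

$$z_k+\theta_kx_k=\Gamma\hat h_k+w_k.\tag{19}$$

The left side has the same signs as $z_k$.

Write $\nu=\nu_K$. For a large constant $C_1$, let $\Lambda=\ell^3(C_1K/\nu)^{C_1K}$ and $\varepsilon_k=n^{-1/4}\Lambda^{k+1}$. If $c_0$ is small, (15) gives $\Lambda^{K+1}\le n^{1/20}$ for large $n$, and so $\varepsilon_K\le n^{-1/5}$. We prove by induction on $k\le K$ that

$$H_k\succeq cI,\qquad\max_i|(w_k)_i|\le\varepsilon_k,\qquad|\hat h_k\cdot\hat h_l-h_k\cdot h_l|\le\varepsilon_k\quad(l\le k).\tag{20}$$

Assume (20) at all earlier stages, and put $\varepsilon=\varepsilon_{k-1}$ and $\eta=\ell^2\varepsilon$. Let $\chi_0=1$ and $\chi_j=\mathbf 1\{\gamma\cdot\hat h_{j-1}>0\}$.

For $1\le j\le k$, the sets $S_j$ and $\{i:\gamma_i\cdot\hat h_{j-1}>0\}$ differ only at indices with $|\gamma_i\cdot\hat h_{j-1}|\le\varepsilon$. By Step 2 there are $O(\varepsilon n)$ such indices. Therefore (18) gives

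$$\tfrac1n\Gamma'D_kD_l\Gamma=\mathbb E[\gamma\gamma'\chi_k\chi_l]+O(\eta)\quad(l\le k),\qquad\tfrac1n\Gamma'D_k\Gamma=p_kI+O(\eta).\tag{21}$$

*Step 4: the Jacobian.* By (16) and (21), every $u\in\mathcal U$ satisfies

$$\|D_kB'u\|\ge\big(\sqrt{p_k}-\sqrt\delta-o(1)\big)\|u\|\ge c\|u\|.$$

Let $R=I-H_k/4$, so that $0\preceq R\preceq I$. For $u\in\mathcal U$ we get $\|Ru\|^2\le\langle u,Ru\rangle\le(1-c)\|u\|^2$. All the iterates of the fresh vector $\xi$ lie in $\mathcal U$, and hence $|R^N\xi|\le(1-c)^{N/2}|\xi|$.

The vector $\xi$ is independent of $R$. So whp, at all $K+1$ stages, its component along a top eigenvector of $R$ is at least $|\xi|/n^2$ in modulus. Thus $\|R\|\le n^{2/N}(1-c)^{1/2}$, which proves $H_k\succeq cI$. In particular $\|\lambda_k\|\le C$, and $\lambda_k$ is within $Ce^{-cN}$ of the solution of (3).

*Step 5: the inner products.* We drop the index $k$ for a moment. Multiplying (19) by $D$ gives $(1+\theta)x=D(\Gamma\hat h+w)$. Since $x\in\mathcal V$, Step 4 and (16) give $r=Fx+G'x+O(\eta)$. Combining these two relations with (21),

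$$(1+\theta)(r-Fx)=p\lambda+G'Dw+O(\eta).\tag{22}$$

By (16) and (19), $F'\lambda=w-\theta x+O(\eta)$. Applying $F'$ to (22) therefore yields

$$-(1+\theta)\delta x=p\,(w-\theta x)+F'G'Dw+O(\eta).$$

The terms in $x$ cancel, because $(1+\theta)\delta=p\theta$. Also $\|F'G'D\|\le\sqrt{\delta p}+o(1)\le p-c$. We conclude that

$$\|w_k\|=O(\eta),\qquad\lambda_k=\frac{r-Fx_k}{p_k-\delta}+O(\eta),\qquad\frac{x_k}{p_k-\delta}=\frac{D_k\Gamma\hat h_k}{p_k}+O(\eta).\tag{23}$$

The same formulas hold at the earlier stages, with smaller errors. Taking inner products and using (16) and (21), we obtain

$$\hat h_k\cdot\hat h_l=\tau_k\cdot\tau_l+\frac{\delta}{p_kp_l}\,\mathbb E\big[(\gamma\cdot\hat h_k)(\gamma\cdot\hat h_l)\chi_k\chi_l\big]+O(\eta)\qquad(l\le k).$$

This is (6) up to $O(\eta)$. For $l=k$ it gives $|\hat h_k|^2=|h_k|^2+O(\eta)$.

For $l<k$, write $Ah_l=\sum_j\mathsf A_{lj}h_j$, with $A$ as in Lemma 4.1. Let $\hat{\mathsf A}$ be the matrix built in the same way from the $\hat h_j$. Put $q=(h_k\cdot h_l)_{l<k}$ and $\hat q=(\hat h_k\cdot\hat h_l)_{l<k}$. Subtracting (10) from its approximate version gives

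$$(I-\mathsf A)(\hat q-q)=(\hat{\mathsf A}-\mathsf A)\hat q+O(\sqrt k\,\eta).$$

By (9), $\|(I-\mathsf A)^{-1}\|\le C\sqrt{k/\nu}$. By (11) and (12), the entries of $\mathsf A$ are explicit functions of the earlier inner products, and the angles in them satisfy $\sin^2\omega\ge c\nu$. So the entries of $\hat{\mathsf A}-\mathsf A$ are $O(\varepsilon/\nu^2)$. Hence $|\hat q-q|\le(Ck/\nu)^C\eta\le\varepsilon_k$.

*Step 6: the entries of $w_k$.* Partition the indices into *cells* according to their membership in $S_1,\dots,S_k$. Let $\mathcal W$ be the space of vectors $w$ that, on each cell, have the form $w_i=\gamma_i\cdot b$ for some $b$ depending on the cell. This space contains the range of $\Gamma$ and is invariant under $D_0,\dots,D_k$. By (17) and induction over the products, it contains every vector multiplied by $B$ up to stage $k$. It therefore contains $z_k$, $x_k$ and $w_k$.

For $k=0$ there is one cell, and (18) and (23) give $\max_i|(w_0)_i|\le C\ell\eta\le\varepsilon_0$.

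Let $k\ge1$ and $t=\sqrt{\nu/k}>\varepsilon$. By (19) and (20), each cell contains all $i$ for which $\gamma_i$ lies in a set

$$\mathcal C=\{\gamma:\ \pm\gamma\cdot\hat h_j>t\ \text{ for all }j<k\}$$

with suitable signs. The Gram matrix of $\hat h_0,\dots,\hat h_{k-1}$ has least eigenvalue at least $\nu-k\varepsilon\ge\nu/2$ and determinant at most $C^k$. So the density of $(\pm\gamma\cdot\hat h_j)_{j<k}$ is at least $c^k$ on the cube $(t,2t)^k$, and $\Pr(\mathcal C)\ge(ct)^k$.

For a unit vector $b$ we have $\Pr(|\gamma\cdot b|\le\Pr(\mathcal C)/2)\le\Pr(\mathcal C)/2$. Thus $\mathbb E[(\gamma\cdot b)^2\mathbf 1_{\mathcal C}]\ge\Pr(\mathcal C)^3/8$, which is much larger than $n^{-1/4}$. By (18), the vector $b$ that represents $w_k$ on the cell satisfies $(ct)^{3k}|b|^2\le\|w_k\|^2$. Using (23),

$$\max_i|(w_k)_i|\le C\ell\,\eta\,(ct)^{-3k/2}\le\varepsilon_k .$$

This completes the proof of (20).

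*Step 7: the exact method.* Fix $B$ and $a$, and let $r$ move along a line parallel to a coordinate axis. Consider the sets generated by the exact method, stopping at the first singular Jacobian. On an interval where $S_0,\dots,S_k$ are constant, $z(\lambda_k)$ is affine in $r$. That interval therefore splits into at most $n+1$ intervals on which $S_{k+1}$ is constant. So $(S_1,\dots,S_{K+1})$ changes at no more than $(n+1)^{K+1}$ points of the line.

Put $\zeta=(n+1)^{-K-3}$. With probability at least $1-m(n+1)^{K+1}\zeta\to1$, no change of a single coordinate of $r$ by at most $\zeta$ alters this sequence of sets. The gradient of $z_i(\lambda_k)$ with respect to $r$ is $H_k^{-1}b_i$, where $b_i$ is the $i$-th column of $B$. Whp $\min_i|b_i|\ge c$, so this gradient has an entry of modulus at least $1/n$. Hence $|z_i(\lambda_k)|\ge\zeta/n$ for all $i$ and all exact iterates that are defined, up to $k=K$.

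By Step 4, as long as the two versions have the same set $S_k$, their values of $z_i(\lambda_k)$ differ by at most $C\sqrt n\,e^{-cN}<\zeta/n$. They then have the same set $S_{k+1}$. By induction they have the same Jacobians throughout, and their multipliers differ by $O(e^{-cN})$. The proposition now follows from (20). □

We can now prove the main result. Let $T$ be the index $k$ at which Algorithm 1 returns the solution, with $T=\infty$ if it aborts or never stops.

**Theorem 5.2** *Fix $0<\delta<1/2$ and $\sigma\ge0$. Draw problem (1) from model (4), and run Algorithm 1 from the standard start. Whp the problem is feasible and the following holds.*

*(i) If $(\delta,\sigma)$ is fast, and in particular if $\delta\le0.42$, then*

$$\big|T-\log_{3/2}\log n\big|\le C\log\log\log n .$$

*(ii) If $(\delta,\sigma)$ is slow, and in particular if $\delta\ge0.48$, then for all $k\le c(\log n)^{1/3}$ the iterate $\lambda_k$ is well defined and*

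$$\|\varphi(\lambda_k)-r\|\ge c\,\|r\| .$$

*Consequently $T>c(\log n)^{1/3}$.*

*Proof.* Feasibility is part of Lemma 3.1, and the two ranges of $\delta$ come from Theorem 4.4. Whenever (15) holds, Proposition 5.1 gives

$$\|\lambda_k-\lambda_{k-1}\|^2=|h_k-h_{k-1}|^2+O(n^{-1/5})\qquad(1\le k\le K).\tag{24}$$

For (i), take $K=\lfloor\log_{3/2}\log n-3\log_{3/2}\log\log n\rfloor$. Then $(3/2)^K$ has order $\log n/(\log\log n)^3$. By Lemma 4.2, condition (15) holds and $|h_K-h_{K-1}|\ge s_K\ge n^{-o(1)}$. So $\lambda_K\ne\lambda_{K-1}$ by (24). The iterates are constant once a solution has been reached, and therefore $T\ge K$.

For the upper bound, Lemma 4.2, (7) and (24) give

$$\|\lambda_K-\lambda_{K-1}\|\le\exp\big(-c\log n/(\log\log n)^3\big).$$

Let $z=z(\lambda_K)$. The vectors $x(\lambda_K)$ and $D_Kz$ differ only on $S_K\,\triangle\,S_{K+1}$, where $|z_i|\le|z_i-z_i(\lambda_{K-1})|$. Also, $D_Kz-x^*$ lies in the kernel of $B$, so it is orthogonal to $z-z^*$. Hence

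$$\|x(\lambda_K)-x^*\|^2\le\langle x(\lambda_K)-x^*,z-z^*\rangle=\langle x(\lambda_K)-D_Kz,z-z^*\rangle\le C\|\lambda_K-\lambda_{K-1}\|.$$

Theorem 3.2 holds for all starting points simultaneously, so it applies to $\lambda_K$ with $\log(1/\varepsilon)\ge c\log n/(\log\log n)^3$. The method stops after $O(\log\log\log n)$ further iterations.

For (ii), Lemma 4.2 shows that (15) holds with $K=\lfloor c'(\log n)^{1/3}\rfloor$ for a small constant $c'$, and that $s_k\ge c$. By (24) and $H_{k+1}\succeq cI$,

$$\|\varphi(\lambda_k)-r\|=\|H_{k+1}(\lambda_k-\lambda_{k+1})\|\ge c\qquad(k<K).$$

Since $\|r\|\le1$ whp, the claim follows. □

**Remark.** In case (ii) the Jacobians are uniformly well conditioned during the whole stall, so the stall is not caused by degeneracy. By Corollary 3.3, a constant number of gradient steps removes it.

**Remark.** When $a=0$, rotating the constraints or rescaling $r$ does not change $T$ or the relative residuals. So for $\sigma=0$, Theorem 5.2 holds for every deterministic $r\ne0$.

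## 6 Related work

The convergence proof in [7] excludes cycles by comparing slopes on the two sides of the root, which is an argument on the real line. With many multipliers, the classical global results for undamped active set methods assume an M-matrix or a small perturbation of one [12], or conditions on the spectrum and off-diagonal part of the Hessian [13]. Mangasarian [14] obtains finite termination for a related piecewise quadratic problem by using an Armijo step. Papadopoulos and Hintermüller [18] study obstacle problems on which the iteration count grows quickly with the dimension. We know of no published result that gives the asymptotic number of undamped iterations on a random model with proportionally many constraints, or that exhibits a transition inside the feasible range.

The sign-flipping argument at the end of Lemma 3.1 goes back to Wendel [17]. Sign invariance is also the basis of the quadratic bounds of Adler and Megiddo [1] and Todd [16] on the expected number of pivots in linear programming and complementarity. Their models are more general than (4), and a pivot is much cheaper than a Newton step, so the counts are not directly comparable.

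Equation (6) is a *state evolution* in the sense of Bolthausen [4] and Bayati and Montanari [2]. Step 1 of Proposition 5.1 is a rectangular version of a construction that Reeves [15] uses for first-order methods with Lipschitz nonlinearities. Celentano, Cheng, Pananjady and Verchand [5] extend state evolution to saddle point updates with smooth, strongly convex penalties. Zhang and Li [19] establish one for iterated linear programs. In our setting the update depends discontinuously on the previous iterate, and it must be followed for an unbounded number of steps while the Gram matrix degenerates. Inequality (8) and Steps 6 and 7 deal with these difficulties.

Convergence of order $3/2$ was found by Chandrasekher, Pananjady and Thrampoulidis [6] for alternating minimization in Gaussian regression models, with fresh data at every iteration. The source of the exponent is the same here. An angle $\psi$ misclassifies a fraction of order $\psi$ of the coordinates, and each of them has size of order $\psi$. Newton's method reuses its data, which is why recursion (14) involves the whole history of the iterates.

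## References

[1] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32:871–895, 1985.

[2] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785, 2011.

[3] I. Ben Gharbia and J.Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[5] M. Celentano, C. Cheng, A. Pananjady, and K.A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

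[6] K.A. Chandrasekher, A. Pananjady, and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Annals of Statistics*, 51:179–210, 2023.

[7] R. Cominetti, W.F. Mascarenhas, and P.J.S. Silva. A Newton's method for the continuous quadratic knapsack problem. *Mathematical Programming Computation*, 6:151–169, 2014.

[8] F.E. Curtis, Z. Han, and D.P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.

[9] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pages 317–366. North-Holland, 2001.

[10] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[11] P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In *Conference on Learning Theory*, 2018.

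[12] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2003.

[13] K. Kunisch and F. Rendl. An infeasible active set method for quadratic problems with simple bounds. *SIAM Journal on Optimization*, 14:35–52, 2003.

[14] O.L. Mangasarian. A finite Newton method for classification. *Optimization Methods and Software*, 17:913–929, 2002.

[15] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

[16] M.J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35:173–192, 1986.

[17] J.G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.

[18] I.P.A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

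[19] J. Zhang and S. Li. State evolution and universality of iterated linear programs for the binary perceptron. arXiv:2611.04294, 2026.
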